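\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\FD}[2]{\frac{\d #1}{\d #2}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\arccot}{\operatorname{arccot}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Chaos and arbitrarily many rhythms in a single\\ next generation neural mass at strong drive and coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The next generation neural mass model of Coombes and Byrne is an exact four dimensional description of a population of $\theta$-neurons with $\alpha$-function synapses. One inhibitory population is known to oscillate through a Hopf bifurcation. We prove that at large drive and coupling it can do much more, without delay, adaptation, forcing or a second population. For every synaptic rate, reversal potential and positive level of heterogeneity, the drive and coupling can be chosen so that any prescribed number of stable rhythms coexist. For every sufficiently slow synapse they can instead be chosen to give a horseshoe, on an open set of values, and a strange attractor with an SRB measure, on a set that is not Lebesgue null. This chaos coexists with a unique and stable steady state, at a heterogeneity that exceeds any Hopf value by an arbitrarily large factor. Both results come from a sawtooth map that counts the volleys in a population burst. They are asymptotic, and do not supply explicit parameter values.
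\end{abstract}

\section{Introduction}

Neural mass models replace a large population of neurons by a few ordinary differential equations. The classical model of one population with a second order synapse is a damped Newton equation, and cannot sustain an oscillation. Coombes and Byrne \cite{CB}, building on the Ott--Antonsen reduction \cite{OA} and its use for spiking networks \cite{Luke,MPR}, derived a model in which the same synapse is coupled to a variable for synchrony. For one inhibitory population they found a Hopf bifurcation, and identified the region bounded by the Hopf curve as the window for oscillations. Period doubling, tori and coexisting cycles appear in their study once a second population is added.

Later work has supported this picture. For current based inhibition the oscillations reported in \cite{Devalle} (first order synapses) and \cite{Clusella} (second order synapses) arise at a Hopf bifurcation, and disappear when the synapse is made slow with the other parameters fixed. With heterogeneous in-degrees a stable focus can coexist with a limit cycle \cite{Bi}. Collective chaos has been found numerically after adding a delay \cite{PM}, adaptation \cite{Pietras}, a second population \cite{Ceni} or periodic forcing \cite{MPR,Contreras}. We know of no earlier proof, or numerical report, of chaos or of unboundedly many stable cycles in the autonomous single population model of \cite{CB}.

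Here we show that both occur, for any reversal potential and in particular for pure inhibition. Write $\eta_0$ for the mean drive, $\Delta>0$ for the heterogeneity, $\kappa$ for the coupling and $\alpha$ for the synaptic rate. If $\kappa=k\sqrt{\eta_0}/\alpha$, with $k$ small and then $\eta_0$ large, there are at least $\lfloor k^{-1/2}\rfloor$ stable periodic orbits (Theorem~\ref{thm:many}). If $\alpha$ is small, there are values $\eta_0\asymp\alpha^{-8/5}$ and $\kappa\asymp\alpha^{-6/5}$ at which the model is chaotic although its only steady state is stable (Theorem~\ref{thm:chaos}). Thus the Hopf description of \cite{CB} cannot be extended to all parameter values. The number of rhythms has no uniform bound, attractors need not be periodic, and the Hopf curve does not bound the heterogeneity at which oscillations survive, even up to a constant factor.

Several of the ideas come from the theory of single bursting cells. Ermentrout and Kopell \cite{EK} counted spikes through the zeros of a linear second order equation, and Terman \cite{Terman} showed that spike adding can produce horseshoes. The closest precedent for Theorem~\ref{thm:many} is the study by Newman and Butera \cite{Newman} of coexisting bursts in a quadratic integrate-and-fire cell with two slow variables. The last step towards strange attractors uses the standard rescaling at a homoclinic tangency \cite{PT} and a theorem of Wang and Young \cite{WY}. What is new is the reduction of the mean field equations to a one dimensional map, with enough control to apply these tools.

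In \S\ref{sec:model} we recall the model and choose coordinates for its silent phase. In \S\ref{sec:bursts} we compute the effect of a burst and derive the return map. The two theorems are stated and proved in \S\ref{sec:analysis}, and \S\ref{sec:discussion} discusses their scope.

\section{The single population model}
\label{sec:model}

The model of \cite{CB} for the conductance $g$ and the order parameter $Z$, $|Z|<1$, is
\begin{equation}
\begin{aligned}
\Big(1+\frac1\alpha\FD{}{t}\Big)^2g&=\kappa f(Z),\qquad f(Z)=\frac{1-|Z|^2}{|1+Z|^2},\\
\FD{Z}{t}&=-i\frac{(Z-1)^2}{2}+\frac{(Z+1)^2}{2}\big[-\Delta+i\eta_0+ivg\big]-\frac{Z^2-1}{2}g .
\end{aligned}
\label{model}
\end{equation}
Here $v=v_{\rm syn}$ is the reversal potential, which is negative for inhibition, and $f(Z)/\pi$ is the firing rate. We take $\alpha,\Delta,\eta_0,\kappa>0$. As in \cite{MPR}, the variable $W=i(1-Z)/(1+Z)$ satisfies $\operatorname{Im}W=f(Z)$ and $\d W/\d t=W^2+\eta_0+i\Delta+g(v-W)$. Put $\nu=\sqrt{\eta_0+v^2}$ and
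\begin{equation}
\tau=(\alpha^2\kappa\nu)^{-1/3},\quad \delta=\tau^2\Delta,\quad \gamma=\tau\alpha,\quad
\sigma=\frac1{2\tau\nu},\quad \Omega^2=\frac{4\tau(\nu+v)}{\kappa}.
\label{scales}
\end{equation}
We measure time in units of $\tau$, and set $u+ix=\tau(W-g/2)$ and $\sigma y=\tau(\nu+v-g/2)$. Then (\ref{model}) becomes
\begin{equation}
\begin{aligned}
\dot u&=u^2-x^2+y+\sigma p-\sigma^2y^2, &\qquad \dot y&=p,\\
\dot x&=\delta+2ux, & \dot p&=-x+\tfrac12\Omega^2-2\gamma p-\gamma^2y,
\end{aligned}
\label{full}
\end{equation}
with $x>0$. The case $\gamma=\sigma=\Omega=0$ will be called the \emph{burst equations}.

When $y$ is large and negative the population is nearly silent. There we write
\[
y=-\rho^2,\qquad u=-\rho U,\qquad x=\frac{\delta X}{2\rho},\qquad \d t=2\rho\,\d s .
\]
With a prime for $\d/\d s$ we have $\rho'=-p$ and
\begin{align}
\rho''+\Omega^2\rho&=\delta+F,\qquad F=\delta(X-1)-4\gamma\rho\rho'-2\gamma^2\rho^3,\label{osc}\\
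U'&=-2\rho^2(U^2-1)-\frac{\rho'}{\rho}U+\frac{\delta^2X^2}{2\rho^2}+2\sigma\rho'+2\sigma^2\rho^4,\label{Ueq}\\
X'&=-4\rho^2(UX-1)+\frac{\rho'}{\rho}X .\label{Xeq}
\end{align}
The silent phase is therefore a perturbed harmonic oscillator, with energy
\[
H=\rho'^2-2\delta\rho+\Omega^2\rho^2,\qquad H'=2\rho'F .
\]

To control derivatives we let the state variables and time take complex values. We then use Vitali's theorem: uniformly bounded holomorphic maps on a polydisc with real centre that converge at its real points converge locally uniformly, with all derivatives. The letter $C$ denotes constants that may change from line to line.

Let $\xi=(U-1,X-1)$. The leading terms of (\ref{Ueq})--(\ref{Xeq}) have linear part $-4\rho^2(\xi_1,\xi_1+\xi_2)$, and $\operatorname{Re}\langle(\xi_1,\xi_1+\xi_2),\xi\rangle\ge|\xi|^2/2$. Hence there is a small absolute constant $\theta>0$ such that, while $|\xi|\le\theta$ and $|\arg(\rho^2\d s)|\le\theta$,
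\begin{equation}
\frac{\d|\xi|}{|\d s|}\le-|\rho|^2\big(|\xi|-Cm\big),\qquad
m=\frac{|\rho'|}{|\rho|^3}+\frac{\delta^2}{|\rho|^4}+\frac{|\sigma\rho'|}{|\rho|^2}+|\sigma\rho|^2 .
\label{slave}
\end{equation}

\section{Bursts and reduction to a map}
\label{sec:bursts}

\subsection{Entry and exit}

We first describe how solutions of the burst equations come from, and return to, $\rho=\infty$.

\begin{lemma}
\label{lem:legs}
Let $J\subset(0,\infty)$ be a compact interval. There are a complex neighbourhood $\mathcal J$ of $J$ and constants $L,C$ such that the burst equations have the following properties for all small $\delta\ge0$.

{\rm(a)} A solution that starts at any real $\rho\ge L$ with $H\in\mathcal J$, $\rho'=\sqrt{H+2\delta\rho}$ and $|\xi|\le\theta$ extends to $\rho=\infty$. Its energy tends to a limit $E$, which is holomorphic in the initial data and within $C\delta$ of the initial energy.

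{\rm(b)} For each $H_\infty\in\mathcal J$ there is exactly one solution on $\rho\ge L$ with $\rho'=-\sqrt{H+2\delta\rho}$, $|\xi|\le\theta$ and $H\to H_\infty$ as $\rho\to\infty$. Uniqueness holds on every smaller half line too. The value of $(H,\xi)$ at $\rho=L$ is holomorphic in $H_\infty$ and within $C\delta$ of its value for $\delta=0$.
\end{lemma}

\begin{proof}
Use real $\rho$ as the independent variable, so that $\d H/\d\rho=2\delta\xi_2$. While $H$ stays in a thin neighbourhood of $J$, the speed $q=\sqrt{H+2\delta\rho}$ has small argument and $1/C\le|q|\le C\sqrt\rho$. Thus $m\le C\rho^{-5/2}$, and the contraction rate $\rho^2/|q|$ per unit of $\rho$ is large when $L$ is. For motion in either direction from $\rho_0$, (\ref{slave}) preserves $|\xi|\le\theta$ and gives
\[
|\xi(\rho)|\le|\xi(\rho_0)|\e^{-|\rho-\rho_0|}+C\rho^{-5/2}.
\]
So $H$ varies by at most $C\delta$ and stays in the neighbourhood. It converges uniformly as $\rho\to\infty$, which proves (a).

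For (b), start at $\rho_0$ with $(H,\xi)=(H_\infty,0)$ and let $\rho_0\to\infty$. The same bounds and Montel's theorem give a subsequential limit with the stated behaviour that is holomorphic in $H_\infty$. Every solution as in (b) has $|\xi|\le C\rho^{-5/2}$ and $|H-H_\infty|\le C\delta$. Take two with the same $H_\infty$, for parameters $\delta$ and $\tilde\delta\in\{\delta,0\}$. On subtracting their equations in $\rho$ we find that $\xi-\tilde\xi$ obeys (\ref{slave}) with $m$ replaced by $\rho^{-5/2}|q-\tilde q|+|\delta-\tilde\delta|\rho^{-4}$. Since $|q-\tilde q|\le C(|H-\tilde H|+|\delta-\tilde\delta|\rho)$, integration from infinity gives
\[
|\xi-\tilde\xi|\le C\rho^{-5/2}\sup|H-\tilde H|+C|\delta-\tilde\delta|\rho^{-3/2}.
\]
For $\tilde\delta=\delta$ this yields $\sup|H-\tilde H|\le C\delta\sup|H-\tilde H|$, and hence uniqueness. For $\tilde\delta=0$ it gives the last assertion.
\end{proof}

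We use the section $\Sigma=\{y=-L^2,\ p>0\}$, and write $\Gamma_\delta(H)\in\Sigma$ for the point on the solution in (b) with $H_\infty=H$. By Cauchy's estimate $\Gamma_\delta(J)$ is an embedded analytic arc. For any orbit of the burst equations that leaves to $\rho=\infty$ we write $E$ for its limiting energy. The effect of a burst is described by
\[
S_\delta(H)=E(\Gamma_\delta(H)).
\]

\subsection{Counting volleys}

Put $\tilde x=x/\delta$. As $\delta\to0$ the burst equations reduce to the \emph{synchronous system}
\begin{equation}
\dot u=u^2+y,\qquad \dot{\tilde x}=1+2u\tilde x,\qquad \dot y=p,\qquad \dot p=0 .
\label{sync}
\end{equation}
A \emph{volley} occurs when $u$ passes through infinity. At a volley $p$ drops by $\pi$, while $y$ and $\tilde x/u^2$ are continuous. The next lemma justifies this description.

\begin{lemma}
\label{lem:finite}
Take a finite segment of a real orbit of the synchronous system with $\tilde x>0$. Suppose that neither end is a volley and that the segment ends transversally on an analytic section. For small $\delta>0$ and small $\gamma,\sigma,\Omega\ge0$, the corresponding transition map of (\ref{full}), in the variables $(u,\tilde x,y,p)$, is holomorphic on a fixed complex neighbourhood of the initial point. It differs from the synchronous map by $O(\delta\log(1/\delta)+\gamma+\sigma+\Omega^2)$.
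\end{lemma}

\begin{proof}
Away from volleys the perturbation is regular. Near a volley put
\[
a=-\frac{u}{u^2+x^2},\qquad \chi=\frac{\tilde x}{u^2+x^2},\qquad \tilde p=p-\arccot\frac{a}{\delta\chi},
\]
where $\arccot$ takes values in $(0,\pi)$ on the real line. With $I=y+\sigma p-\sigma^2y^2$ we find
\begin{gather*}
\dot a=1+I(a^2-\delta^2\chi^2)-2\delta^2a\chi,\qquad \dot\chi=2Ia\chi+a^2-\delta^2\chi^2,\\
\dot y=p,\qquad \dot{\tilde p}=-\delta(I\chi+a)+\tfrac12\Omega^2-2\gamma p-\gamma^2y .
\end{gather*}
Use $a\in[-a_0,a_0]$ as a real independent variable, with $a_0$ small. Along the synchronous orbit $\chi>0$. While $\chi$ stays in a compact subset of the right half plane,
\[
\big|\arccot(a/\delta\chi)-\pi\mathbf 1_{a<0}\big|\le C\delta/(|a|+\delta).
\]
The right side has integral $O(\delta\log(1/\delta))$. Gronwall's inequality now keeps the solution near the synchronous one and gives the estimate.
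\end{proof}

Between volleys $u=-\dot\phi/\phi$, where $\ddot\phi+y\phi=0$. For $p\ne0$ this is Airy's equation in the variable $-y|p|^{-2/3}$. Let $-a_1$ be the largest zero of $\Ai$. The orbit through $\Gamma_0(p_0^2)$ is given by $\phi=\Ai$ and $\tilde x=\phi^{-2}\int_{-\infty}^t\phi^2$, since this solution has $\xi\to0$ in the past. Its first volley is at the level $y_1=a_1p_0^{2/3}$.

\begin{lemma}
\label{lem:count}
The synchronous orbit with incoming slope $p_0>0$ has exactly $\lceil2p_0/\pi\rceil$ volleys. The level $y_j$ of the $j$th volley satisfies $\d y_j/\d p_0>0$, and $y_j=a_1p_0^{2/3}$ when $p_0=j\pi/2$.
\end{lemma}

\begin{proof}
Let $N(y,p)$ be the level of the next volley, if there is one, after a volley at level $y$ that leaves the slope $p$. Then $N=y+p\Theta$, where $\ddot\phi+(y+pt)\phi=0$ and $0,\Theta$ are consecutive zeros of $\phi$. The Wronskian identity gives $\dot\phi(\Theta)^2\Theta_y=-\int_0^\Theta\phi^2$ and $\dot\phi(\Theta)^2\Theta_p=-\int_0^\Theta t\phi^2$. The function $\mathcal E=\dot\phi^2+(y+pt)\phi^2$ has derivative $p\phi^2$, and so
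\[
\dot\phi(\Theta)^2N_y=\dot\phi(0)^2>0,\qquad
\dot\phi(\Theta)^2N_p=\int_0^\Theta\mathcal E\,\d t=2\int_0^\Theta\dot\phi^2\,\d t>0 .
\]
Since $y_{j+1}=N(y_j,p_0-j\pi)$, each $y_j$ has positive derivative where it is defined.

Assume inductively that the $j$th volley exists exactly when $p_0>(j-1)\pi/2$. If $p_0\ge j\pi$ then $y$ remains positive and nondecreasing after it, and another volley follows. Otherwise the slope is $-q$, with $q=j\pi-p_0>0$. Every nonzero real solution of Airy's equation has exactly one zero in $[-a_1,\infty)$. Indeed its ratio to $\Ai$ is either constant or a monotone map of $(-a_1,\infty)$ onto the real line. So another volley follows exactly when $y_j-a_1q^{2/3}>0$, and this expression increases with $p_0$.

At $p_0=j\pi/2$ the slopes $p_0-\pi,\dots,p_0-(j-1)\pi$ are symmetric about zero. Reversing time shows that $N(\cdot,-p)$ inverts $N(\cdot,p)$, while $N(\cdot,0)$ is the identity. Hence $y_j=y_1=a_1q^{2/3}$ there, which completes the induction.
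\end{proof}

Put $H_n=(n\pi/2)^2$. If $H_{n-1}<H<H_n$, then after the last volley $\phi$ is a growing Airy solution. Both $u\sim-\rho$ and $\tilde x=\phi^{-2}({\rm const}+\int\phi^2)\sim1/(2\rho)$ follow, so that $\xi\to0$. We apply Lemma~\ref{lem:legs}(b), Lemma~\ref{lem:finite}, and Lemma~\ref{lem:legs}(a) for an interval containing the exit energies. This gives the sawtooth
\begin{equation}
S_\delta(H)=S_0(H)+O\big(\delta\log(1/\delta)\big),\qquad S_0(H)=\big(n\pi-\sqrt H\big)^2,
\label{saw}
\end{equation}
uniformly on a complex neighbourhood of each compact subset of $J\cap(H_{n-1},H_n)$.

\subsection{The fold at the foot of a tooth}

At $H_n$ the map $S_0$ falls to $H_n$ and then jumps to $H_{n+2}$. Heterogeneity rounds this corner, because a small fraction of the cells fire once more than the rest. We need the resulting minimum to be nondegenerate.

\begin{lemma}
\label{lem:fold}
Let $H_n$ be interior to $J$. There is $C_n>0$ such that, as $\delta\to0$,
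\[
S_\delta\big(H_n-\sqrt\delta\,\zeta\big)=H_n+\sqrt\delta\,\Big(\zeta+\frac{C_n}{\zeta}+o(1)\Big),
\]
uniformly on compact subsets of $\operatorname{Re}\zeta>0$. Hence for small $\delta$ there is a real $c=H_n-O(\sqrt\delta)$ with $S_\delta'(c)=0$, $S_\delta''(c)>0$ and $S_\delta(c)=H_n+O(\sqrt\delta)$. The differential of $E$ on $\Sigma$ does not vanish at $\Gamma_\delta(c)$.
\end{lemma}

\begin{proof}
Write $\ell=\log(1/\delta)$. Follow the orbit through $n$ volleys and down to $y=0$. By Lemmas~\ref{lem:legs} and \ref{lem:finite} its slope there is $-q$, with $q=n\pi-\sqrt H+O(\delta\ell)$. From this point use the real variable $r=q^{1/3}t\in[0,\ell]$. Put $\hat\delta=\delta q^{-2/3}$ and
\[
y=-q^{2/3}(r-e),\qquad u\pm ix=-q^{1/3}\partial_r\log(A\pm i\hat\delta B),
\]
with $A(0)=1$ and $B(0)=e(0)=0$. The burst equations become
\begin{equation}
A_{rr}-rA=-eA+\hat\delta^2B,\qquad B_{rr}-rB=-A-eB,\qquad qe_r=\arctan(\hat\delta B/A).
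\label{AB}
\end{equation}
Let $\phi=\Ai/\Ai(0)$, and let $\psi$ be the Airy solution with $\psi(0)=0$ and $\psi_r(0)=1$. On $r\ge0$ the product $\phi\psi$ is bounded and $\psi/\phi$ increases. The Green's function $G(r,r')=\psi(r)\phi(r')-\phi(r)\psi(r')$ lies between $0$ and $\psi(r)\phi(r')$ for $0\le r'\le r$.

\emph{Initial data.} Write $A_r(0)=\phi_r(0)+\beta$. For $\delta=0$ the function $\phi+\beta\psi$ vanishes at $r=-y_nq^{-2/3}$. By Lemma~\ref{lem:count} this point equals $-a_1$ at $H=H_n$ and has negative derivative in $H$. Since $(\phi/\psi)_r=-\psi^{-2}$, it follows that $\beta$ has a simple zero at $H_n$ with negative derivative. For $H=H_n-\sqrt\delta\zeta$ we therefore have
\[
\beta=(\beta_1+o(1))\sqrt\delta\,\zeta,\qquad B_r(0)=-q^{1/3}\tilde x(0)=-c_0+o(1),
\]
with constants $\beta_1,c_0>0$. In particular $|\phi+\beta\psi|\asymp M$, where $M=\phi+\sqrt\delta\psi$.

\emph{Estimates on $[0,\ell]$.} Let $c_1=c_0+\int_0^\infty\phi^2$. Suppose that on an initial interval
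\begin{equation}
|A-\phi-\beta\psi|\le\delta^{3/4}\psi,\qquad |B|\le2c_1\psi,
\label{boot}
\end{equation}
as is true near $r=0$. Then $|A|\asymp M$ and $|e_r|\le C\delta\psi/M$. As $\psi/M$ increases, we get $|e|\le C\delta\ell\psi/M\le C\sqrt\delta\ell$ and $|eA|\le C\delta\ell\psi$. Variation of constants in (\ref{AB}) gives
\[
A=\phi+\beta\psi+O(\delta\ell^2)\psi,\qquad
B=-c_0\psi-\int_0^rG(r,r')\phi(r')\,\d r'+o(1)\psi .
\]
These improve (\ref{boot}), so they hold on all of $[0,\ell]$.

\emph{Exit.} At $r=\ell$ the ratio $\phi/\psi$ is smaller than any power of $\delta$. Thus $A\sim\beta\psi$ and $B\sim-c_1\psi$ there, and
\begin{equation}
-p=q-\arctan(\hat\delta B/A)=q+(1+o(1))\,c_1\hat\delta/\beta .
\label{exit}
\end{equation}
Differentiating the variation of constants formula gives $A_r\sim\beta\psi_r$ and $B_r=O(\psi_r)$ at $r=\ell$. Since $\psi_r/\psi\sim\sqrt\ell$, we obtain $U\to1$. Also $(A_rB-AB_r)_r=A^2+\hat\delta^2B^2$ and $\int_0^\ell\psi^2\sim\psi(\ell)^2/(2\sqrt\ell)$, so
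\[
x=q^{1/3}\hat\delta\,\frac{A_rB-AB_r}{A^2+\hat\delta^2B^2}\sim\frac{\delta}{2q^{1/3}\sqrt\ell}.
\]
This says that $X\to1$. The value of $\rho$ is within $O(\sqrt\delta\ell)$ of the real number $(n\pi/2)^{1/3}\sqrt\ell$, and moving to that number changes $\xi$ by $o(1)$ and $H$ by $o(\delta)$. Lemma~\ref{lem:legs}(a) now gives $S_\delta=p^2+O(\delta\ell)$, with $p$ as in (\ref{exit}). Since $q^2=H_n+\sqrt\delta\zeta+O(\delta\ell)$, the expansion follows.

The convergence is holomorphic, so the nondegenerate minimum of $\zeta+C_n/\zeta$ persists. Finally, on the exit section just used, $E=H+O(\delta)$ on a complex neighbourhood of fixed size. Cauchy's estimate gives $\d E\ne0$ there, and the flow carries this back to $\Sigma$.
\end{proof}

\subsection{The return map for slow synapses}

In this subsection $\delta>0$ is small and fixed, and constants may depend on it. We first check that $S_\delta$ is defined across the jumps of $S_0$.

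\begin{lemma}
\label{lem:exit}
Every real orbit of the burst equations that starts near $\Gamma_\delta(J)$ satisfies $\rho\asymp s^2$, $\rho'\asymp s$ and $\xi=O(s^{-5})$ as $s\to\infty$. In particular $E$ exists.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:legs}--\ref{lem:count} and the compactness of $J$, the orbit reaches $p<0$. From then on $y$ is decreasing and concave, so $y\le\Lambda^2$ for some $\Lambda>0$. The function $w=u+ix$ solves $\dot w=w^2+y+i\delta$, whence
\[
\FD{}{t}\arg(w+i\Lambda)=x-\Lambda+\operatorname{Im}\frac{y-\Lambda^2+i\delta}{w+i\Lambda}\ge x-\Lambda-\frac\delta\Lambda .
\]
Thus $\int x\,\d t\le\pi+Ct$ and $|p|\le C(1+t)$. If $w=-\dot\phi/\phi$, then $x|\phi|^2=-\operatorname{Im}(\dot\phi\bar\phi)$ is positive and increasing. So $\phi$ never vanishes, and the solution exists for all time. Concavity gives $\rho^2\ge t/C$ for large $t$. Hence $|\rho'|\le C\rho^2$ and $m\to0$.

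Let $\hat w=\hat u+i\hat x$ solve the same Riccati equation, with the same $y(t)$, starting from $\hat\xi=0$ at a late time. By (\ref{slave}), $\hat\xi\to0$. Moreover
\[
\FD{}{t}\frac{|w-\hat w|^2}{x\hat x}=-\Big(\frac\delta x+\frac\delta{\hat x}\Big)\frac{|w-\hat w|^2}{x\hat x},
\]
and $\delta/\hat x\sim2\rho$. It follows that $|w-\hat w|=o(\hat x)$, and so $\xi\to0$. Now $\rho''=\delta X\to\delta$, which gives the growth of $\rho$ and $\rho'$. Then $m=O(s^{-5})$, and (\ref{slave}) gives $\xi=O(s^{-5})$. Hence $H'$ is integrable.
\end{proof}

Fix $\Delta$ and $v$, so that $\tau=\sqrt{\delta/\Delta}$ is fixed too. We let $\alpha\to0$ and use the parameter
\begin{equation}
\omega=8\pi\delta^3\gamma/\Omega^5 .
\label{omega}
\end{equation}
Put $\gamma=\eps^5$ and $\Omega=\mu\eps$, where $\mu=(8\pi\delta^3/\omega)^{1/5}$. By (\ref{scales}), $\Omega^2=4\tau^2\gamma^2\nu(\nu+v)$ and $\kappa=1/(\tau^3\alpha^2\nu)$. These determine $\eta_0$ and $\kappa$ as holomorphic functions of $\omega$, with
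\begin{equation}
\sigma=O(\eps^4),\qquad \eta_0\asymp\alpha^{-8/5},\qquad \kappa\asymp\alpha^{-6/5}.
\label{sizes}
\end{equation}

\begin{proposition}
\label{prop:return}
The function $E$ is real analytic near $\Gamma_\delta(J)$. Suppose that $P_0\in\Gamma_\delta(J)$, that $\omega_0>0$, and that $E(P_0)-\omega_0$ is interior to $J$. Then for small $\alpha$ the first return map $T$ of (\ref{full}) to $\Sigma$ is defined on a fixed neighbourhood of $(P_0,\omega_0)$. As $\alpha\to0$ it converges, with all derivatives in $(P,\omega)$, to
\[
T_0(P)=\Gamma_\delta\big(E(P)-\omega\big).
\]
\end{proposition}

\begin{proof}
Introduce an angle $\eps r$ for the oscillator (\ref{osc}) by
\[
\rho=\frac{\delta-\mathcal A\cos\eps r}{\Omega^2},\qquad \rho'=\frac{\mathcal A\sin\eps r}{\Omega},\qquad
\mathcal A=\sqrt{\delta^2+\Omega^2H}.
\]
Then
\begin{equation}
r'=\mu\Big(1+\frac{F\cos\eps r}{\mathcal A}\Big),\qquad \FD{H}{r}=\frac{2\rho'F}{r'} .
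\label{angle}
\end{equation}
These coordinates extend to $\eps=0$, where $\rho'=\delta r/\mu$ and $\rho=\delta r^2/(2\mu^2)-H/(2\delta)$.

By Lemma~\ref{lem:exit}, the burst orbit of $P_0$ crosses $r=r_0$ transversally with $|\xi|<r_0^{-4}$, for any large $r_0$. Up to this crossing (\ref{full}) is a regular perturbation of the burst equations. The same inequality therefore holds for small $\eps$ and for $(P,\omega)$ in a complex neighbourhood that depends on $r_0$ but not on $\eps$.

Continue with real $r\in[r_0,2\pi/\eps-r_0]$, and put $d=\min(r,2\pi/\eps-r)$, so that $\eps d\le\pi$. Suppose for the moment that $|H|\le H_*$ and $|\xi|\le\theta/4$. If $r_0$ is large in terms of $H_*$, and $\eps$ is small, then $|\rho|\asymp d^2$ and $|\rho'|\le Cd$, with constants independent of $H_*$ and $r_0$. Also $|F|\le\delta|\xi|+C\eps^2$, so the angle condition for (\ref{slave}) holds when $\omega$ is close to $\omega_0$. By (\ref{sizes}),
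\[
m\le C(d^{-5}+\eps^4d^{-3}+\eps^8d^4)\le Cd^{-4}.
\]
We conclude that
\begin{equation}
|\xi|\le Cd^{-4},\qquad |\d H/\d r|\le C(d^{-3}+\eps^5d^4+\eps^{10}d^7).
\label{bounds}
\end{equation}
The total variation of $H$ is thus bounded independently of $H_*$. Choosing first $H_*$ and then $r_0$ large makes both provisional bounds strict, so they hold throughout. The state at $r=2\pi/\eps-r_0$ is therefore a uniformly bounded holomorphic function of $(P,\omega)$. For $\eps=0$ the same bounds hold on $r\ge r_0$ with $d=r$, for any $P_0\in\Gamma_\delta(J)$. They exhibit $E$ as a uniform limit of holomorphic functions.

It remains to identify the limit for real data. Between $r=d_1$ and $r=2\pi/\eps-d_1$, with $d_1$ fixed, the first term of $F$ changes $H$ by $O(d_1^{-2})$ and the third by $O(\eps^2)$. Since $r'=\mu(1+O(d^{-4}+\eps^2))$, the second contributes
\[
-8\gamma\int\rho\rho'^2\,\frac{\d r}{r'}
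=-\frac{8\gamma\delta^3}{\Omega^5}\int_0^{2\pi}(1-\cos\varphi)\sin^2\varphi\,\d\varphi+o(1)=-\omega+o(1).
\]
Hence $H(2\pi/\eps-d_1)=E(P)-\omega+O(d_1^{-2})+o(1)$. Shift $r$ by $-2\pi/\eps$. By the Arzel\`a--Ascoli theorem, every sequence $\eps\to0$ has a subsequence along which the solutions converge, locally on $r\le-r_0$, to a solution of the burst equations. This limit has $|\xi|\le\theta$, and its energy tends to $E(P)-\omega$ as $r\to-\infty$. By Lemma~\ref{lem:legs}(b) it is the orbit through $\Gamma_\delta(E(P)-\omega)$. Vitali's theorem and the remaining finite passage to $\Sigma$ give the convergence. This is the first return, because $y$ is strictly concave along burst orbits and $\rho>L$ throughout the long passage.
\end{proof}

\section{Single population dynamics: analysis}
\label{sec:analysis}

\subsection{Coexisting rhythms}

We begin with a regime in which $\delta\to0$ together with the other small parameters. Synaptic damping then gives each of the first few teeth its own stable fixed point.

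\begin{theorem}
\label{thm:many}
There is an absolute constant $k_0>0$ with the following property. Fix $\alpha,\Delta>0$, $v\in\mathbb R$ and $0<k<k_0$, and let $\kappa=k\sqrt{\eta_0}/\alpha$. For all sufficiently large $\eta_0$, the model (\ref{model}) has distinct hyperbolic attracting periodic orbits indexed by the integers $1\le n\le k^{-1/2}$. On the $n$th orbit the mean number of spikes per neuron per period, $\pi^{-1}\oint f(Z)\,\d t$, tends to $n$ as $\eta_0\to\infty$.
\end{theorem}

\begin{proof}
By (\ref{scales}), $\delta,\gamma,\sigma,\Omega\to0$ as $\eta_0\to\infty$, with
\[
\gamma/\Omega^2\to k/4,\qquad \sigma/\Omega\to k/4,\qquad \delta/\Omega\to0 .
\]
Take $p_0\in((n-1)\pi/2,n\pi/2)$, with $J$ large enough to contain all the energies below. Synchronous orbits that start near $\Gamma_0(p_0^2)$ with slope $p$ have $n$ volleys. They leave with $\rho'=n\pi-p$ and $\xi\to0$. Lemma~\ref{lem:finite} covers this part of the motion, up to $\rho/\rho'=r_0$ for a large fixed $r_0$.

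In the silent phase put $\Omega\rho=R\sin\varphi$ and $\rho'=R\cos\varphi$, with real $\varphi\in[\Omega r_0,\pi-\Omega r_0]$. While $|\xi|\le\theta$ and $R$ is bounded, (\ref{osc}) gives
\begin{equation}
\FD{R}{\varphi}=\frac{\mathcal G\cos\varphi}{1-\mathcal G\sin\varphi/R},\qquad
\mathcal G=\frac{\delta+F}{\Omega}=-kR^2\sin\varphi\cos\varphi-\frac{k^2}{8}R^3\sin^3\varphi+o(1).
\label{Req}
\end{equation}
Initially $R$ is close to $n\pi-p_0>\pi/2$, so $|kR|=O(\sqrt k)$. It follows that $R$ changes only by a factor $1+O(\sqrt k)$. For complex data near $\Gamma_0(p_0^2)$ the angle condition for (\ref{slave}) therefore holds, and $m\le C(r_0^{-3}+k)+o(1)$ with $C$ absolute. So $|\xi|\le\theta$ throughout, provided $k$ is small and $r_0$ is large.

The limit of (\ref{Req}) is an equation for $kR$ that does not contain $k$. Since $\int_0^\pi\sin\varphi\cos^2\varphi\,\d\varphi=2/3$, its solution map from $\varphi=0$ to $\varphi=\pi$ is an analytic function
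\[
\Phi(z)=z-\tfrac23z^2+O(z^3).
\]
As in the last paragraph of the proof of Proposition~\ref{prop:return}, any limit of the returning solutions is the one in Lemma~\ref{lem:legs}(b), now with $\delta=0$. By Vitali's theorem the return map converges in $C^1$, in the coordinates $(u,\tilde x,p)$, to
\[
(u,\tilde x,p)\mapsto\Gamma_0\big(\Pi_n(p)^2\big),\qquad \Pi_n(p)=k^{-1}\Phi\big(k(n\pi-p)\big).
\]
At $p=n\pi/2$ we have $\Pi_n(p)<p$. At $p=(n-1)\pi/2$,
\[
\Pi_n(p)-p=\pi-\frac{\pi^2}{6}k(n+1)^2\big(1+O(\sqrt k)\big)>0,
\]
because $kn^2\le1$ and $\pi<6$. So $\Pi_n$ has a fixed point in between, which we take as $p_0$. The multipliers of the limit map there are $0$, $0$ and $-\Phi'\in(-1,0)$. This attracting fixed point persists for large $\eta_0$.

During the burst $\int x\,\d t$ tends to the drop in $p$, which is $n\pi$. During the silent phase $\int x\,\d t=\int\delta X\,\d s=O(\delta/\Omega)\to0$. This gives the spike count, and shows that the orbits are distinct.
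\end{proof}

\subsection{Chaos beyond the Hopf curve}

An SRB measure is an invariant probability measure that has a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds.

\begin{theorem}
\label{thm:chaos}
Fix $\Delta>0$, $v\in\mathbb R$ and $K>1$. For every sufficiently small $\alpha>0$ there is a nonempty open set $\mathcal O$ of pairs $(\eta_0,\kappa)$, with $\eta_0\asymp\alpha^{-8/5}$ and $\kappa\asymp\alpha^{-6/5}$, on which (\ref{model}) has the following properties.

{\rm(i)} There is exactly one steady state, and it is linearly stable. This remains true if $\Delta$ is replaced by any $\Delta'\ge\Delta/K$.

{\rm(ii)} A return map has a compact invariant set that factors onto the full shift on two symbols. In particular the flow has positive topological entropy.

{\rm(iii)} On a subset of $\mathcal O$ that is not Lebesgue null, an iterate of the return map has an attractor carrying an ergodic SRB measure, with one positive and two negative Lyapunov exponents. A set of initial conditions of positive Lebesgue measure then has a positive Lyapunov exponent.
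\end{theorem}

For (iii) we use the following special case of the main theorem of \cite{WY}. Let $\mathcal B=[-1.2,1.6]\times\{x_2^2+x_3^2\le1\}$ and
\begin{equation}
\mathcal Q_b(x_1,x_2,x_3)=(b-x_1^2+x_2/100,\ 0,\ 0),
\label{quad}
\end{equation}
where $b$ ranges over a short interval about the real root $b_*\approx1.5437$ of $b^3-2b^2+2b-2$.
\begin{quote}
\emph{Every family of embeddings of $\mathcal B$ into itself that is sufficiently close to $\mathcal Q_b$, in the $C^3$ norm in $(x_1,x_2,x_3,b)$, has an SRB measure for a set of $b$ of positive measure.}
\end{quote}
The three hypotheses of that theorem hold for (\ref{quad}). First, $b_*-x_1^2$ is a Misiurewicz map, since the third image of its critical point is the repelling positive fixed point $x_+(b_*)$. Second, this coincidence is unfolded transversally, since $b-b^2+x_+(b)$ has derivative $1-2b+(1+4b)^{-1/2}\ne0$. Third, the first component of $\mathcal Q_b$ has nonzero derivative in $x_2$ at the critical point. We use only the existence of an SRB measure, and claim neither uniqueness nor a full basin.

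\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
From now on we measure $H$, $E$ and $\omega$ in units of $\pi^2/4$, so that
\[
S_0(H)=\big(2\lceil\sqrt H\,\rceil-\sqrt H\big)^2 .
\]
We shall need the following values, given to two decimal places.
\[
\begin{array}{c|cccccc}
H&0.9&1.1&1.5&3.7&3.9&4.1\\ \hline
S_0(H)&1.11&8.71&7.70&4.31&4.10&15.80
\end{array}
\]
Take $J=[1/2,5]$, $I_0=[1.45,4.5]$, $I_1=[1.5,3.7]$ and $I_2=[3.9,4.1]$. On $I_1$ we have $S_0'<-1.07$. By (\ref{saw}) and Lemma~\ref{lem:fold} with $n=2$, we can fix $\delta$ so small that $S=S_\delta$ is close to $S_0$ near the six tabulated points, that $S'<-1$ on $I_1$, and that $c$ and $S(c)$ are close to $4$. By Proposition~\ref{prop:return}, $S$ is analytic on $J$.

Let $\omega\in[2.9,3.1]$ and $h_\omega=S-\omega$. Choose analytic coordinates $(H,z)$ on $\Sigma$, with $z\in\mathbb R^2$, in which $\Gamma_\delta(H)=(H,0)$. Then
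\[
T_0(H,z)=(E(H,z)-\omega,\,0),\qquad T_0(H,0)=(h_\omega(H),\,0).
\]
For fixed small $\alpha$, the formulae after (\ref{omega}) make $(\delta,\omega)$ local coordinates on the $(\eta_0,\kappa)$ plane. The set $\mathcal O$ will be a thin neighbourhood of the segment just chosen.

\medskip\noindent\emph{Step 1: the steady state.}
Changing $\Delta$ to $\Delta'$ only replaces $\delta$ in (\ref{full}) by some $\delta'\ge\delta/K$. A steady state has
\[
x=\tfrac12\Omega^2-\gamma^2y>0,\qquad u=-\delta'/(2x),\qquad x^2-u^2=y-\sigma^2y^2 .
\]
The first relation gives $y<(1+v/\nu)/(2\sigma^2)<\sigma^{-2}$. If $y\ge0$, the other two give $x^2\ge\delta'/2$, which contradicts $x\le\Omega^2/2$. So $y=-Y<0$, and
\[
\delta'=2x\sqrt{x^2+Y+\sigma^2Y^2},\qquad x=\tfrac12\Omega^2+\gamma^2Y .
\]
The right side of the first equation increases to infinity with $Y$, and is $O(\eps^{1/2})$ at $Y=\eps^{-3}$. Hence there is exactly one solution. It has $Y>\eps^{-3}$, and so $x/Y=O(\gamma)$.

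With $a=-2u$ the characteristic polynomial is
\[
\big[(\lambda+a)^2+4x^2\big](\lambda+\gamma)^2+2x(1+2\sigma^2Y+\sigma\lambda)=\lambda^4+d_3\lambda^3+d_2\lambda^2+d_1\lambda+d_0 .
\]
Since $a^2=4(x^2+Y+\sigma^2Y^2)$, we have $a\to\infty$ and $2x(1+2\sigma^2Y)\le a^2x/Y=O(\gamma a^2)$. Thus, uniformly in $\delta'$,
\[
d_3\asymp a,\qquad d_2\asymp a^2,\qquad d_1\asymp\gamma a^2,\qquad 0<d_0\le C\gamma a^2 .
\]
The Routh--Hurwitz condition $d_1d_2d_3>d_1^2+d_3^2d_0$ holds, because its left side is of order $\gamma a^5$ and its right side is $O(\gamma a^4)$. This proves (i).

\medskip\noindent\emph{Step 2: the horseshoe.}
By the table, $h_\omega(I_1)$ and $h_\omega(I_2)$ both contain $I_0$. Choose subintervals $I_j'\subset I_j$ that are mapped onto $I_0$, ends to ends, and a small closed disc $\mathcal D$ about $z=0$. For small $\alpha$, Proposition~\ref{prop:return} shows that $T$ maps each box $I_j'\times\mathcal D$ into $\mathbb R\times\operatorname{int}\mathcal D$, with the two end faces sent to opposite sides of both boxes. So the image of a path joining the ends of either box contains paths joining the ends of each box (compare \cite{MZ}). Every finite itinerary occurs, and by compactness so does every two-sided infinite one. The conditions used are open in the parameters, so one bound on $\alpha$ serves for all $\omega\in[2.9,3.1]$. Return times on the boxes are bounded, which proves (ii).

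\medskip\noindent\emph{Step 3: a tangency for the limit map.}
The inverse branch $I_0\to I_1$ of $h_\omega$ is a contraction. Its fixed point $P(\omega)$ has multiplier $\lambda(\omega)<-1$ under $h_\omega$. The Koenigs coordinate $\mathcal K_\omega$ on $I_0$ is analytic in $(H,\omega)$, has positive derivative, vanishes at $P$, and conjugates this branch to division by $\lambda$.

By the table, $h_\omega^2(c)-P(\omega)$ is positive at $\omega=2.9$ and negative at $\omega=3.1$. It is analytic, so it has a zero $\omega_0$ of some odd order $m_0$. Near $\omega_0$ put $D(\omega)=\mathcal K_\omega(h_\omega^2(c))$. We have no estimate of $S'$ on the steep part of a tooth, so this coincidence may be degenerate. We remove any degeneracy by adding one more excursion.

Since $S(3.9)<P+\omega<S(4.1)$, the equation $S(H)=P(\omega_0)+\omega_0$ has a root of odd order $m_1$ inside $I_2$. Also $\d(P+\omega)/\d\omega=\lambda/(\lambda-1)\ne0$. The root therefore continues to a solution $H^*(\omega)$ of $h_\omega(H^*)=P$ that is analytic in $(\omega-\omega_0)^{1/m_1}$. For $\omega\ne\omega_0$ nearby we have $S'(H^*)\ne0$, and $(\omega-\omega_0)\,\d H^*/\d\omega\to0$ as $\omega\to\omega_0$.

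As $D$ changes sign at $\omega_0$ and $\mathcal K_\omega(H^*)>0$, the equation
\[
\lambda^jD(\omega)/\mathcal K_\omega(H^*(\omega))=1
\]
has, for large $j$, a solution $\omega_j\ne\omega_0$ exponentially close to $\omega_0$. The logarithmic derivative of the left side at $\omega_j$ is
\[
\frac{m_0+o(1)}{\omega_j-\omega_0}+O(j)\ne0 .
\]
Thus $h_\omega^{j+2}(c)-H^*$ has a simple zero at $\omega_j$. So does $h_\omega^{N}(c)-P$, where $N=j+3$. The critical points of $S$ are isolated, so $S(c)-\omega_j$ is not one of them for large $j$. The later points of the orbit lie in $I_1$ or equal $H^*$. Fix such a $j$. Then $c$ is the only critical point on its orbit up to $P$.

\medskip\noindent\emph{Step 4: rescaling.}
Let $\Psi$ be the Koenigs coordinate of the first component of $T_0^N(H,z)$, and put $\zeta=\mathcal K_\omega(H)-\mathcal K_\omega(c)$. Near $\omega_j$,
\[
\Psi=\Psi_0(\omega)+\Psi_1(\omega)\zeta^2+\Psi_2(\omega)\cdot z+O(|\zeta|^3+|\zeta||z|+|z|^2).
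\]
By Step 3, $\Psi_0$ has a simple zero at $\omega_j$. By Step 3 and Lemma~\ref{lem:fold}, $\Psi_1\ne0$. Also $\Psi_2\ne0$, since at $(c,0)$ we have $\d E\ne0$ and $\partial_HE=0$. For large $l$ put
\[
\zeta=\lambda^{-l}x_1,\qquad z=\lambda^{-2l}(x_2,x_3),\qquad
\Psi_0(\omega)=\lambda^{-l}\mathcal K_\omega(c)+\lambda^{-2l}b .
\]
By the contraction principle, the last equation defines $\omega$ as an injective holomorphic function of $b$ on any fixed disc, and this function tends to $\omega_j$ as $l\to\infty$. A further $l$ iterates multiply $\Psi$ by $\lambda^l$, and return the orbit to a neighbourhood of $c\in I_0$. In the new variables $T_0^{N+l}$ therefore converges, on bounded complex sets, to
\[
\big(b+\Psi_1(\omega_j)x_1^2+\Psi_2(\omega_j)\cdot(x_2,x_3),\ 0,\ 0\big).
\]
A linear change of the variables and of $b$ turns this into (\ref{quad}).

Fix $l$ large, and then take $\alpha$ small. By Proposition~\ref{prop:return} the rescaled $T^{N+l}$ is as close to $\mathcal Q_b$ in $C^3$ as we wish. It is an embedding, being an iterate of a first return map. So it has an SRB measure for a set of $\omega$ of positive measure. The closeness persists for nearby values of $\delta$, and Fubini's theorem shows that the resulting subset of $\mathcal O$ is not null.

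The rescaled map is $C^1$ close to one of rank one, so it contracts two dimensional areas. Its second and third Lyapunov exponents are therefore negative. Almost every ergodic component of an SRB measure without zero exponents is again SRB, and the stable manifolds of its typical points fill a set of positive Lebesgue measure \cite{PS}. Points on these manifolds share its positive exponent, which proves (iii).
\end{proof}

\section{Discussion}
\label{sec:discussion}

Both theorems come from the inertia of a second order synapse. A volley changes the rate of change of the conductance by a fixed amount, so several volleys may be needed to end a burst. Their number is an integer, and the return map is a sawtooth. When the scaled heterogeneity is negligible, synaptic damping makes the teeth contracting and the first few each carry a rhythm. When it is not, the tail of the Lorentzian fires throughout the silent phase. Damping then removes a fixed energy per cycle, and the teeth are expanding.

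The proofs also cover current based inhibition, in which $g(v-W)$ is replaced by $-g$, as in \cite{Clusella}. That model is (\ref{full}) with $\sigma=0$, on taking $\tau=(\alpha^2\kappa)^{-1/3}$, $y=\tau^2(\eta_0-g)$ and $\Omega^2=2\gamma^2\tau^2\eta_0$. Theorem~\ref{thm:many} then holds with $\kappa=k\eta_0/(2\alpha)$, and Theorem~\ref{thm:chaos} with $\kappa\asymp\alpha^{-2}$. In particular, the reduction to a classical neural mass for slow synapses \cite{Clusella} is not uniform in the drive and coupling.

Our parameters are far from those in the diagrams of \cite{CB}, and we do not contradict those diagrams. The two theorems hold in different regimes, and they concern the mean field equations rather than finite networks. We have not estimated the size of the set in Theorem~\ref{thm:chaos}(iii), which we expect to be small. The proof of that theorem uses the Lorentzian tail, and we do not know whether the chaos survives for lighter tails. It also remains open whether one inhibitory population with a first order synapse can have more than one stable rhythm.

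\end{document}
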